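# Standardization in Fused Lasso Penalized Huber Regression with Heavy-Tailed Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered predictors, such as gene expression levels, are often heavy-tailed, and they are usually standardized before a fused lasso is fitted. We ask what this step costs and what should replace it. Standardization creates an error floor that remains even without noise. For a long piecewise constant signal and $n$ observations of independent predictors, the relative squared error is asymptotically at least $(\mu_4-1)/(4n)$, where $\mu_4$ is their kurtosis. For Gaussian predictors, such a floor binds every estimator that is equivariant under changes of units. Omitting the step is not safe either. The fused lasso may then need a sample size polynomial in the dimension $p$, for every loss and tuning, even when all entries of the design are $\pm1$. We propose to keep the columns and to weight the penalty by a maximal function of their interval sums. Under a small-ball condition and $q>2$ moments, the resulting Huber estimator has squared error $O_P(\sqrt{sk}\,\log p/n)$ for a vector with $s$ nonzero entries and $k$ constant pieces. This becomes $O_P(k\log p/n)$ when no piece is much shorter than $s/k$. No moment of the noise is required.

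## 1 Introduction

In genomics and spectroscopy, predictors come in an order, and neighbours tend to have the same effect. The fused lasso of Tibshirani et al. [2] uses this by penalizing both the coefficients and their successive differences. Building on Sun et al. [3], Xin, Xie and Xiao [1] combined this penalty with the Huber loss in order to treat heavy-tailed genetic data. Their evidence of heavy tails consists of histograms of the kurtoses of the *predictors*. Their theory, however, concerns heavy tails in the *noise*. Its proof first normalizes the design to have entries in $[-1,1]$, a step that they treat as free of cost.

Much is known about the fused lasso for light-tailed designs. For the identity design, Dalalyan et al. [4] and Ortelli and van de Geer [5] gave bounds involving the reciprocal lengths of the pieces. Guntuboyina et al. [6] showed that a length condition is needed only at local extrema. Cai and Xu [7] found that total variation minimization needs about $\sqrt{kp}$ Gaussian measurements in the worst case. Genzel et al. [8] reduced this to $\Delta^{-1}k\log^2p$ when all pieces have length at least $\Delta p/k$. Wang et al. [9] obtained the rate $(s\vee k)\log(p\vee n)/n$ for the penalized estimator with Gaussian design. For a constrained estimator with sub-Gaussian design and evenly spaced jumps, they obtained $k/n$ up to two logarithms, with $p$ polynomial in $n$.

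Heavy-tailed designs have mainly been studied for the $\ell_1$ penalty. Lecué and Mendelson [10] proved that about $\log p$ moments are sufficient, and nearly necessary, for basis pursuit. Mendelson [11] showed that normalizing the columns does not restore uniform recovery. On the other hand, Oliveira [12] and Belloni et al. [13] obtained lasso guarantees under weak moments by using normalized columns or data-driven penalty loadings.

Scaling has also been studied in its own right, by Sardy [14] and by Simon and Tibshirani [15]. Larsson and Wallin [16] found that, for the elastic net with binary features, it can be better to scale the penalty than the features. For fusion penalties, Ali and Tibshirani [17] proved uniqueness after standardization, and design- or data-dependent weights appear in [18, 19]. We know of no result on the error that standardization causes in the fused lasso.

This leads to the question of this paper: *how should the predictors of a fused lasso be scaled?* Our answer has three parts.

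1. Dividing the columns by sample scales creates an error floor (Theorems 2 and 3).
2. Leaving them unscaled can raise the required sample size to a power of $p$ (Theorem 4).
3. Weighting the penalty avoids both effects (Theorem 1). With only $q>2$ moments, the weighted estimator has better guarantees than those proved in [8, 9] for unweighted estimators and sub-Gaussian designs.

Section 2 defines the estimator and Section 3 states the results. Section 4 treats computation, and Section 5 concludes. Proofs are in the appendix.

**Notation.** An *interval* is a nonempty set of consecutive integers in $[p]=\{1,\dots,p\}$, where $p\ge2$. Its indicator is $\mathbf 1_I$, and $a(I)=\sum_{j\in I}a_j$. The design $X$ has rows $x_i^\top$ and columns $X_j$. For $v\in\mathbb R^n$ we put $\|v\|_n=\|v\|_2/\sqrt n$. Positive constants $c,C,C_0,\dots$ depend only on the parameters $K,\kappa,\rho$ below or, in the lower bounds, on the law of the entries.

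## 2 Estimation Method

We observe
$$y_i=x_i^\top\beta^*+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\beta^*\neq0$ and the pairs $(x_i,\varepsilon_i)$ are independent copies of $(x,\varepsilon)$. The Huber function $h_\tau(t)$ equals $t^2/2$ for $|t|\le\tau$ and $\tau|t|-\tau^2/2$ otherwise. Put $\psi_\tau=h_\tau'$ and $\mathcal L_\tau(\beta)=n^{-1}\sum_ih_\tau(y_i-x_i^\top\beta)$. The estimator of [1] minimizes $\mathcal L_\tau+P$, where
$$P(\beta)=\lambda_1\sum_{j=1}^p|\beta_j|+\lambda_2\sum_{j=2}^p|\beta_j-\beta_{j-1}|.$$

Dividing $X_j$ by a sample scale $f_j$ changes the target to $(f_j\beta_j^*)_j$. This vector is as sparse as $\beta^*$, but it is in general no longer piecewise constant. We therefore leave $X$ unchanged.

The elementary vectors for $P$ are interval indicators, so the penalty should reflect the sizes of the sums $X\mathbf 1_I$. Fix $b\in[1,p]$, which plays the role of $\lambda_2/\lambda_1$, and define
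$$w_j=\max_{J\ni j}\ \frac{\sqrt b}{b+|J|}\ \max_{I\subseteq J}\|X\mathbf 1_I\|_n, \tag{1}$$
where $I$ and $J$ range over intervals. The proposed estimator is any
$$\hat\beta\in\arg\min_\beta\ \mathcal L_\tau(\beta)+\lambda R(\beta),\qquad R(\beta)=\frac1{\sqrt b}\sum_{j=1}^pw_j|\beta_j|+\sqrt b\sum_{j=2}^pw_j|\beta_j-\beta_{j-1}|. \tag{2}$$

## 3 Statistical Theory

Let $S$ be the support of $\beta^*$ and $s=|S|$. A *block* of a vector is a maximal interval on which it is constant, and $k$ is the number of blocks of $\beta^*$. A block is *extremal* if its value is above those of all adjacent blocks, or below all of them. Let $\mathcal E$ be the set of extremal blocks of $\beta^*$, and put
$$H=\sum_{B\in\mathcal E}\frac1{|B|}.$$
A block maximizing $|\beta_j^*|$ is extremal, so $1/s\le H\le k\le3s$.

### 3.1 The Weighted Estimator

The following conditions are in force throughout this subsection.

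**Condition 3.1 (Interval moments).** For some $q\in[2,4]$, we have $\|x^\top\mathbf 1_I\|_{L^q}\le K\sqrt{|I|}$ for all intervals $I$.

**Condition 3.2 (Small ball).** $\mathbb P(|x^\top u|\ge\kappa\|u\|_2)\ge\rho$ for all $u\in\mathbb R^p$.

**Condition 3.3 (Noise).** $\mathbb E[\psi_\tau(\varepsilon)x]=0$, and $\mathbb P(|\varepsilon|\le\tau/2\mid x)\ge1/2$ almost surely.

The coordinates of $x$ may be dependent. If $\mathbb Ex=0$ and $\varepsilon$ is independent of $x$, then Condition 3.3 holds as soon as $\tau$ is at least twice a median of $|\varepsilon|$. This benefit of a centered design is known; see [20]. In particular, all the simulation settings of [1] are covered for suitable $\tau$.

Fix $\eta\in(0,1/2]$, and put
$$L=\log(p/\eta),\qquad \Lambda=\sum_{r=0}^{\lceil\log_2p\rceil}2^{-r(1/2-1/q)}.$$
Thus $\Lambda$ is bounded for fixed $q>2$, and $\Lambda=O(\log p)$ for $q=2$. We start from a standard maximal inequality of Rademacher–Menshov type; compare [21].

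**Lemma 3.1.** Let $Y(I)\ge0$ be random variables indexed by intervals and subadditive over disjoint adjacent intervals. If $\|Y(I)\|_{L^q}\le K'\sqrt{|I|}$ for all $I$, then every interval $J$ satisfies
$$\Big\|\max_{I\subseteq J}Y(I)\Big\|_{L^q}\le3\Lambda K'\sqrt{|J|}.$$

**Lemma 3.2 (Weights).**

(a) For $j<p$, $|w_{j+1}-w_j|\le\min(w_j,w_{j+1})/b$.

(b) For every interval $I$, $\|X\mathbf 1_I\|_n\le2R(\mathbf 1_I)$.

(c) For every $j$, $\|w_j\|_{L^q}\le C\Lambda$.

(d) If $n\ge CL$, then with probability at least $1-\eta/6$, all intervals satisfy $\sqrt{|I|}\le CR(\mathbf 1_I)$.

Part (b) holds for every design, however heavy its tails. Some weights may therefore be very large. The error bound will only involve averages of $w_j^2$ over fixed sets, and these are controlled by (c).

We next use the coarea formula; see [22] for its role in such penalties. For $h>0$ and $\sigma=\pm1$, split $\{j:\sigma u_j>h\}$ into maximal intervals. Integration over $h$ gives a finite sum
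$$u=\sum_tc_t\sigma_t\mathbf 1_{I_t},\qquad c_t>0. \tag{3}$$
This sum has *no cancellation*: each coordinate, and each successive difference, of each term is either zero or has the same sign as that of $u$.

**Definition 1.** An interval is *anchored* if it contains the first or last index of a block of $\beta^*$. The *split* $u=v+z$ puts the anchored terms of (3) in $v$ and the other terms in $z$. Let $\mathcal V$ be the cone of all finite sums $v=\sum c_t\sigma_t\mathbf 1_{I_t}$ with $c_t\ge0$, anchored $I_t$, and $|v|=\sum c_t\mathbf 1_{I_t}$ coordinatewise. Put
$$G(\xi)=\sup\{\langle\xi,v\rangle: v\in\mathcal V,\ \|v\|_2\le1\}.$$

The cone $\mathcal V$ is deterministic. In a split, we have $v\in\mathcal V$ and $|v|+|z|=|u|$, and $R(z)$ is the sum of $c_tR(\mathbf 1_{I_t})$ over the terms of $z$.

**Lemma 3.3 (Cone property).** Define $a\in\mathbb R^p$ by
$$a_j=2w_j\Big(\frac{1\{j\in S\}}{\sqrt b}+\sqrt b\sum_{B\in\mathcal E}\frac{1\{j\in B\}}{|B|}\Big).$$
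Every split $u=v+z$ satisfies
$$R(z)\le R(\beta^*+u)-R(\beta^*)+\|a\|_2\|u\|_2 .$$

**Lemma 3.4 (Score).** Let $(e_i,x_i)$ be i.i.d. with $|e_i|\le1$ and $\mathbb E e_ix_i=0$, and let $\xi=n^{-1/2}\sum_ie_ix_i$.

(a) $\|G(\xi)\|_{L^q}\le C\Lambda\sqrt{k\log(ep/k)}$.

(b) If $n\ge CL$, then with probability at least $1-\eta/3$, we have $|\langle\xi,u\rangle|\le C_1\sqrt L\,R(u)$ for all $u$.

Write $Q(u)=\mathcal L_\tau(\beta^*+u)-\mathcal L_\tau(\beta^*)-\langle\nabla\mathcal L_\tau(\beta^*),u\rangle\ge0$ for the Bregman divergence.

**Lemma 3.5 (Restricted strong convexity).** Let $A\ge1$ and $n\ge C\{\Lambda^2k\log(ep/k)+A^2L\}$. With probability at least $1-\eta/3$, every split $u=v+z$ with $R(z)\le A\|u\|_2$ satisfies
$$Q(u)\ge c\min\{\|u\|_2^2,\ \tau\|u\|_2\}.$$

The proof combines the small-ball method [23] with Maurey's sampling argument, as in [10, 12]. Only $z$ is sampled, while $v$ is controlled through Lemma 3.4(a).

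**Theorem 1.** Assume Conditions 3.1–3.3, and put
$$p_{\rm eff}=\Big(\frac sb+bH\Big)L+k\log\frac{ep}k,\qquad d=\Lambda^2\eta^{-2/q}p_{\rm eff}.$$
There are constants $C_0,C$ with the following property. If $\lambda=C_0\tau\sqrt{L/n}$ and $n\ge Cd$, then with probability at least $1-\eta$, every solution of (2) satisfies
$$\|\hat\beta-\beta^*\|_2^2\le C\tau^2\,\frac dn .$$
If $\varepsilon=0$, then on the same event $\beta^*$ is the unique minimizer of $R(\beta)$ subject to $X\beta=y$.

Fix $q>2$ and $\eta$, and take $b=\max\{1,\sqrt{s/H}\}$. Then
$$d\lesssim\sqrt{sH}\,\log p+k\log(ep/k)\lesssim\sqrt{sk}\,\log p,$$
to be compared with the factor $s\log p$ in [1] and [9, Theorem 4]. If all blocks have length at least $\Delta p/k$, then $d\lesssim\Delta^{-1/2}k\log p$, to be compared with $\Delta^{-1}k\log^2p$ in [8]. With only second moments, our bounds lose a factor $\log^2p$.

If the extremal blocks have length $\gtrsim s/k$, then $d\lesssim k\log p$. This order is minimax optimal for $s\le p^{1-c}$, even with Gaussian design and noise. Indeed, placing plateaus on a fixed grid of windows gives a sparse regression problem whose minimax rate is of order $k\log(p/s)/n$ [24].

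### 3.2 Standardized Predictors

**Definition 2.** An estimator is *unit-free* if $\hat\beta(XT,y)=T^{-1}\hat\beta(X,y)$ for all positive diagonal matrices $T$.

Suppose that each column is divided by a positively homogeneous scale, such as its standard deviation, median absolute deviation or maximum. Any algorithm is then applied, and the coefficients are returned to the original units. Every such procedure is unit-free. For the designs in this subsection, $\|\hat\beta-\beta^*\|_2^2$ is also the excess prediction risk.

**Theorem 2.** Let $n\ge3$, let $X$ have i.i.d. $N(0,1)$ entries, and let the noise be independent of $X$, possibly zero. Let $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$ be the ordered values $|\beta_j^*|$. Every unit-free estimator satisfies, at every $\beta^*$,
$$\mathbb E\|\hat\beta-\beta^*\|_2^2\ \ge\ \frac1{2n+3}\sum_{j>n}\beta_{(j)}^2 .$$
Moreover, if $2n\le m\le s$, then $\|\hat\beta-\beta^*\|_2^2\ge c\,m\beta_{(m)}^2/n$ with probability at least $1-e^{-m}-me^{-n/2}$.

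The bound holds even for an estimator that is told $\beta^*$. The unit-free rule $\hat\beta_j=\beta_j^*/\|X_j\|_n$ has risk $(1+o(1))\|\beta^*\|_2^2/(2n)$, so the constant is asymptotically sharp for a plateau of length $s\gg n$.

For the fused lasso itself, we can quantify the effect of the tails.

**Definition 3.** A vector $\theta$ is a *fused lasso fit* for a design $Z$ if, for some $\lambda_1,\lambda_2\ge0$ not both zero, it minimizes $P$ among all $\theta'$ with $Z\theta'=Z\theta$.

Every minimizer of $F(Z\theta)+P(\theta)$ is a fit, whatever the real-valued loss $F$. Lower bounds for fits therefore cover all responses, all $\tau$ and all data-dependent tunings.

**Theorem 3.** Let the entries of $X$ be i.i.d. from a fixed density with mean 0 and variance 1. Suppose that $n\to\infty$, $n+k=o(s)$ and $s\|\beta^*\|_\infty^2=O(\|\beta^*\|_2^2)$. Put $Z_j=X_j/f_j$ and
$$\mathrm{Err}=\inf_{\theta}\ \frac{\sum_j(\theta_j/f_j-\beta_j^*)^2}{\|\beta^*\|_2^2},$$
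where the infimum is over all fused lasso fits for $Z$.

(i) If $f_j=\|X_j\|_n$ and $\mu_4=\mathbb Ex_{11}^4<\infty$, then
$$n\cdot\mathrm{Err}\ge\frac{\mu_4-1}4-o_P(1).$$

(ii) If $f_j=\|X_j\|_\infty$ and $\mathbb P(|x_{11}|>t)\sim c_\alpha t^{-\alpha}$ with $\alpha>2$, then
$$\mathrm{Err}\ge1-\frac{\Gamma(1+1/\alpha)^2}{\Gamma(1+2/\alpha)}-o_P(1).$$

Thus the kurtosis plotted in [1] governs a lower bound on the cost of standardization. Scaling heavy-tailed columns into $[-1,1]$ is worse, since the relative error does not even tend to zero.

### 3.3 Unscaled Predictors

Define the *sign design* as follows. Take $p=s^4$ and cut $[p]$ into consecutive windows of length $s$. Independently for each row and window, with probability $s^{-2}$ the entries equal one common random sign. Otherwise they are independent random signs.

**Theorem 4.** Let $p\to\infty$ and $\beta^*=\mathbf 1_S$, where $S$ is an interval of length $s$. Suppose that either

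(i) the entries of $X$ are i.i.d. from a fixed law with mean 0, variance 1 and $\mathbb P(|x_{11}|>t)\sim c_\alpha t^{-\alpha}$, where $\alpha>2$, and $n\sqrt s=o(p^{1/\alpha})$; or

(ii) $X$ is the sign design and $n=o(\sqrt s)=o(p^{1/8})$.

Then Conditions 3.1 and 3.2 hold with fixed constants and some $q>2$. Nevertheless, with probability tending to one, every fused lasso fit $\theta$ for $X$ satisfies
$$\|\theta-\beta^*\|_2\ge\tfrac12\|\beta^*\|_2 .$$

Part (i) adapts the spiky columns of [10]. Part (ii) has no counterpart for the $\ell_1$ penalty, where bounded entries and a small-ball condition suffice [10, Theorem A]. All entries have modulus one, so scales or weights computed from the numbers $|x_{ij}|$ change nothing. The obstruction lies in the interval sums, which is why they appear in (1).

As an example, take $t_5$ entries scaled to variance one, so that $\mu_4=9$, and independent noise with a fixed law. Let $\beta^*=\mathbf 1_{[s]}$ with $s=\lceil p^{2/15}\rceil$, and let $\log p\ll n\ll s$. Theorems 1, 3 and 4 give the following bounds, in probability.

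| Treatment of the predictors | Squared error |
|---|---|
| Unscaled, any tuning | at least $s/4$ |
| Divided by their maxima, any tuning | at least $0.049\,s$ |
| Divided by their root mean squares, any tuning | at least $(2-o(1))\,s/n$ |
| Weighted penalty (2) with $b=s$ | $O_P(\log p/n)$ |

The first three errors tend to infinity, and the last tends to zero.

## 4 Numerical Algorithm

The weights can be computed in $O(np^2)$ operations. Partial sums of the columns give all the numbers $\|X\mathbf 1_J\|_n$. Next, $M(J)=\max_{I\subseteq J}\|X\mathbf 1_I\|_n$ is the largest of $\|X\mathbf 1_J\|_n$ and the values of $M$ on the subintervals with one point fewer. The same recursion in the opposite direction gives $\max_{J'\supseteq J}\sqrt b\,M(J')/(b+|J'|)$, which equals $w_j$ at $J=\{j\}$.

Problem (2) can then be solved by ADMM with the splitting of [1]. For penalty parameter $\sigma$, the two soft-thresholding levels at position $j$ become $\lambda w_j/(\sigma\sqrt b)$ and $\lambda w_j\sqrt b/\sigma$. The residuals are updated by the proximal map of $h_\tau/(n\sigma)$, namely
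$$\zeta\mapsto\zeta-\frac1{n\sigma}\psi_\tau\Big(\frac{n\sigma\zeta}{1+n\sigma}\Big).$$
The linear system is unchanged, and the method remains a standard two-block ADMM [25].

## 5 Conclusion

Normalizing the predictors of a fused lasso has a statistical cost, and omitting the normalization can cost more. When the coefficients are piecewise constant in the recorded units, the weighted penalty (2) avoids both losses under weak moment assumptions.

Several points remain open. The best $b$ depends on $s/H$, and we have not analysed its selection from data. The dependence on $\eta$ in Theorem 1 is polynomial, and Theorem 3 gives lower bounds only. We have also taken the order of the predictors as given, and we report no numerical experiments.

## Appendix A

### A.1 Proof of Lemma 3.1

Let $2^T$ be the least power of two that is at least $|J|$. For $0\le r\le T$, cut $J$ from the left into at most $2^r$ pieces of length $2^{T-r}$, the last possibly shorter. Every interval $I\subseteq J$ is a disjoint union of at most two pieces from each level. The maximum of $Y$ over level $r$ has $L^q$ norm at most $2^{r/q}K'2^{(T-r)/2}$. Summing over $r$ gives the bound $2\cdot2^{T/2}K'\Lambda\le3\Lambda K'\sqrt{|J|}$. ∎

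### A.2 Proof of Lemma 3.2

(a) Let $J$ attain the maximum in (1) for $j$, and let $j'$ be adjacent to $j$. Using $J\cup\{j'\}$ for $j'$ gives $w_j\le(1+1/b)w_{j'}$. Exchanging $j$ and $j'$ proves (a). In particular $w_{j+1}\ge w_j/2$.

(b) Put $m=\sqrt b\,\|X\mathbf 1_I\|_n/(b+|I|)$. The weights are at least $m$ on $I$, and at least $m/2$ next to $I$. If $I\ne[p]$, then $\mathbf 1_I$ has a jump, so
$$R(\mathbf 1_I)\ge m\Big(\frac{|I|}{\sqrt b}+\frac{\sqrt b}2\Big)\ge\frac12\|X\mathbf 1_I\|_n.$$
If $I=[p]$, the first term suffices because $b\le p$.

(c) By Minkowski's inequality in $L^{q/2}$, Lemma 3.1 applies to $Y(I)=\|X\mathbf 1_I\|_n$ with $K'=K$. For $t\ge0$, the intervals $J\ni j$ with $2^tb\le b+|J|<2^{t+1}b$ all lie in one interval of length at most $2^{t+2}b$. Hence
$$\|w_j\|_{L^q}\le\sum_{t\ge0}\frac{\sqrt b}{2^tb}\cdot3\Lambda K\sqrt{2^{t+2}b}\le C\Lambda.$$

(d) By Condition 3.2 and Chernoff's bound, $\|X\mathbf 1_I\|_n^2\ge\rho\kappa^2|I|/2$ except with probability $e^{-\rho n/8}$. Take a union bound over at most $p^2$ intervals, and use (b). ∎

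### A.3 Proof of Lemma 3.3

Let $R'$ be the directional derivative of $R$ at $\beta^*$. It is a sum of positively homogeneous functions, each of one coordinate or one successive difference. Convexity and the absence of cancellation in (3) give
$$R(\beta^*+u)-R(\beta^*)\ge R'(u)=\sum_tc_tR'(\sigma_t\mathbf 1_{I_t}).$$
Also $\sum_tc_ta(I_t)=\langle a,|u|\rangle\le\|a\|_2\|u\|_2$. It therefore suffices to prove that
$$R'(\sigma\mathbf 1_I)\ge R(\mathbf 1_I)\,1\{I\text{ is not anchored}\}-a(I). \tag{4}$$

Let $I=[l,r]$. The $\ell_1$ part of $R'(\sigma\mathbf 1_I)$ is at least
$$b^{-1/2}\{w(I)-2w(I\cap S)\}. \tag{5}$$
The fusion part consists of a term $\pm\sqrt b\,w_l$ if $l>1$, and a term $\pm\sqrt b\,w_{r+1}$ if $r<p$. A term carries the minus sign exactly when $\beta^*$ jumps there and $\sigma\mathbf 1_I$ reduces the jump.

*Case 1: $I$ is not anchored.* Then $\beta^*$ has no jump at either end of $I$, both signs are positive, and (5) gives (4).

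*Case 2: $I$ is anchored, and either $I=[p]$ or some sign is positive.* The fusion part is nonnegative, or else it is at least $-\sqrt b\,|w_l-w_{r+1}|$. By Lemma 3.2(a), it is at least $-b^{-1/2}w(I)$. Adding (5) gives (4).

*Case 3: $I\neq[p]$ and all signs are negative.* Then $I$ is a union of blocks, and $\sigma\beta^*$ increases on leaving $I$. A block $B\subseteq I$ on which $\sigma\beta^*$ is smallest is therefore extremal. By Lemma 3.2(a), for each $j\in B$ the fusion part is at least $-2\sqrt b\,w_j-b^{-1/2}w(I)$. Averaging over $j\in B$ and adding (5) gives (4). ∎

### A.4 Proof of Lemma 3.4

(a) The Marcinkiewicz–Zygmund inequality gives $\|\xi(I)\|_{L^q}\le C\sqrt{|I|}$. For $j$ in a block $B$, let $g_j$ be the maximum of $|\xi(I)|/|I|$ over the initial and final segments $I$ of $B$ that contain $j$.

Every nonempty intersection of an anchored interval $I$ with a block is such a segment. Hence $|\xi(I)|\le g(I)$. It follows that $\langle\xi,v\rangle\le\langle g,|v|\rangle$ for $v\in\mathcal V$, so $G(\xi)\le\|g\|_2$.

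Let $j$ be the $i$th element of $B$. Group the initial segments containing $j$ by their lengths, in the ranges $[2^ti,2^{t+1}i)$ with $t\ge0$. By Lemma 3.1, group $t$ contributes at most $C\Lambda(2^ti)^{-1/2}$ in $L^q$. Treating final segments in the same way gives
$$\|g_j\|_{L^q}\le C\Lambda\{i^{-1/2}+(|B|+1-i)^{-1/2}\}.$$
By Minkowski's inequality and concavity of the logarithm,
$$\|G(\xi)\|_{L^q}^2\le C\Lambda^2\sum_B\log(e|B|)\le C\Lambda^2k\log(ep/k).$$

(b) Fix $I$, and put $U_i=e_ix_i^\top\mathbf 1_I$ and $m=K\sqrt{n|I|}$. Let $U'$ be an independent copy of $U$. By Markov's inequality, with probability at least $1/2$ both $|\sum_iU_i'|$ and $\|U'\|_2$ are at most $2m$.

The variables $U_i-U_i'$ are independent and symmetric. Conditioning on their moduli, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\sum_i(U_i-U_i')\Big|>\sqrt{2t}\,\|U-U'\|_2\Big)\le2e^{-t}.$$
By independence of $U$ and $U'$,
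$$\mathbb P\Big(\Big|\sum_iU_i\Big|>2m+\sqrt{2t}\,(\|U\|_2+2m)\Big)\le4e^{-t}.$$
Take $t=\log(24p^2/\eta)$. With probability at least $1-\eta/6$, all intervals then satisfy
$$|\xi(I)|\le C\sqrt L\,\big(\|X\mathbf 1_I\|_n+\sqrt{|I|}\big).$$
Lemma 3.2(b) and (d) bound the right side by $C_1\sqrt L\,R(\mathbf 1_I)$. Summing over the terms of (3) completes the proof. ∎

### A.5 Proof of Lemma 3.5

Let $N=\lceil C_2A^2\rceil$, with $C_2$ chosen in Step 2. Call an index $i$ *good* if $|\varepsilon_i|\le\tau/2$.

*Step 1: a deterministic class.* Let $\mathcal T$ consist of the vectors $\tilde u=v+\tilde z$ with $\|\tilde u\|_2\ge1/2$, where $v\in\mathcal V$, $\|v\|_2\le1$, $\|\tilde z\|_2\le2$, and $\tilde z$ has at most $2N+1$ blocks. We claim that, with probability at least $1-\eta/6$, every $\tilde u\in\mathcal T$ has at least $\rho n/4$ good indices with $|x_i^\top\tilde u|\ge\kappa/4$.

Put $\varphi(t)=\min\{1,(4|t|/\kappa-1)_+\}$ and
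$$F(\tilde u)=\frac1n\sum_{i\text{ good}}\varphi(x_i^\top\tilde u).$$
Conditions 3.2 and 3.3 give $\mathbb EF(\tilde u)\ge\rho/2$ on $\mathcal T$.

Fix a partition of $[p]$ into at most $2N+1$ intervals, and restrict $\tilde z$ to be constant on its cells. Let $\xi$ be as in Lemma 3.4, with independent random signs $e_i$. By Condition 3.1, the projection of $\xi$ on the vectors constant on these cells has mean squared norm at most $(2N+1)K^2$. Symmetrization and contraction now give
$$\mathbb E\sup(\mathbb EF-F)\le\frac8{\kappa\sqrt n}\Big\{\mathbb EG(\xi)+2K\sqrt{2N+1}\Big\}\le\frac\rho8,$$
by Lemma 3.4(a) and the assumption on $n$. By the bounded differences inequality, the supremum exceeds $\rho/4$ with probability at most $e^{-n\rho^2/32}$. There are at most $p^{2N}$ partitions, so a union bound proves the claim.

*Step 2: sampling.* Work also on the event of Lemma 3.2(d). Consider a split with $\|u\|_2=1$ and $R(z)\le A$. If $z=0$, put $\tilde z=0$. Otherwise, let $W$ equal $R(z)\sigma_t\mathbf 1_{I_t}/R(\mathbf 1_{I_t})$ with probability $c_tR(\mathbf 1_{I_t})/R(z)$, where $t$ runs over the terms of $z$.

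The mean of $W$ is $z$, and Lemma 3.2 gives $\|W\|_2^2+\|XW\|_n^2\le CA^2$. Some realization $\tilde z$ of the average of $N$ independent copies therefore satisfies
$$\|\tilde z-z\|_2^2+\|X(\tilde z-z)\|_n^2\le\frac{CA^2}N\le\min\Big\{\frac14,\frac{\rho\kappa^2}{512}\Big\},$$
provided that $C_2$ is large enough. Since $\|v\|_2,\|z\|_2\le1$, we have $v+\tilde z\in\mathcal T$. At most $\rho n/8$ indices have $|x_i^\top(\tilde z-z)|>\kappa/8$. Hence at least $\rho n/8$ good indices have $|x_i^\top u|\ge\kappa\|u\|_2/8$. By homogeneity, this holds without the restriction $\|u\|_2=1$.

*Step 3: curvature.* For a good index, $|\psi_\tau(\varepsilon_i+t)-\psi_\tau(\varepsilon_i)|\ge\min(|t|,\tau/2)$ for all $t$. Integration, together with convexity for the other indices, gives
$$Q(u)\ge\frac1n\sum_{i\text{ good}}h_{\tau/2}(x_i^\top u)\ge\frac\rho8\,h_{\tau/2}\Big(\frac{\kappa\|u\|_2}8\Big)\ge c\min\{\|u\|_2^2,\tau\|u\|_2\}.\qquad∎$$

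### A.6 Proof of Theorem 1

Apply Lemma 3.4 with $e_i=\psi_\tau(\varepsilon_i)/\tau$, so that $\nabla\mathcal L_\tau(\beta^*)=-\tau\xi/\sqrt n$. By Lemma 3.2(c), the $L^{q/2}$ norm of $\|a\|_2^2$ is at most $C\Lambda^2(s/b+bH)$. Lemma 3.4(a) and Markov's inequality show that, with probability at least $1-\eta/3$,
$$L\|a\|_2^2+G(\xi)^2\le Cd. \tag{6}$$
Note that $d\ge2\sqrt{sH}\,L\ge L$. Work on (6) and on the event of Lemma 3.4(b), and take $C_0=2C_1$.

Let $u=\hat\beta-\beta^*$ have the split $v+z$. Optimality gives
$$Q(u)+\lambda\{R(\beta^*+u)-R(\beta^*)\}\le\frac{\tau}{\sqrt n}\langle\xi,v+z\rangle\le\frac\tau{\sqrt n}G(\xi)\|u\|_2+\frac\lambda2R(z).$$
By Lemma 3.3 and (6),
$$Q(u)+\frac\lambda2R(z)\le C\tau\sqrt{d/n}\,\|u\|_2. \tag{7}$$
Hence $R(z)\le A\|u\|_2$, with the deterministic value $A=C\sqrt{d/L}\ge1$. Since $n\ge Cd$, Lemma 3.5 applies with this $A$. On its event, (7) gives
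$$\min\{\|u\|_2,\tau\}\le C\tau\sqrt{d/n}.$$
The right side is less than $\tau$ when $n/d$ is large enough, and the error bound follows. The three events have total failure probability at most $\eta$.

Finally, let $\varepsilon=0$, $Xu=0$ and $R(\beta^*+u)\le R(\beta^*)$. Lemma 3.3 and (6) again give $R(z)\le A\|u\|_2$. Since $Q(u)=0$, Lemma 3.5 forces $u=0$. ∎

### A.7 Proof of Theorem 2

Write $X_j=r_jU_j$ with $r_j=\|X_j\|_2$. The $r_j$ are independent $\chi_n$ variables, independent of $U$ and of the noise. For $j\in S$, put $\hat r_j=\hat\beta_j(U,y)/\beta_j^*$. Since the estimator is unit-free,
$$\hat\beta_j(X,y)-\beta_j^*=\beta_j^*\,(\hat r_j-r_j)/r_j. \tag{8}$$

Let $J$ index the $m$ largest $|\beta_j^*|$, where $n<m\le s$. Condition on $U$, on the noise and on $(r_j)_{j\notin J}$. Write $r,\hat r$ for the vectors indexed by $J$. Then $\hat r$ is a function of $Mr$, where $M=U_J\operatorname{diag}(\beta_J^*)$. Let $\Pi$ be the orthogonal projection on $\ker M$, so that $\operatorname{tr}\Pi\ge m-n$.

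*The bound in expectation.* We integrate by parts, as in the van Trees inequality [26]. We may assume that $V=\mathbb E\sum_{j\in J}(\hat r_j-r_j)^2/r_j^2$ is finite. Since $n\ge3$, the density of $r$ is $C^1$ on $\mathbb R^m$ and decays rapidly. Its negative score is $t_j=r_j-(n-1)/r_j$, and
$$\mathbb Et_j=0,\qquad\mathbb Et_j^2=2+\frac1{n-2},\qquad\mathbb Er_j^2=n,\qquad\mathbb Er_j^2t_j^2=2n+1.$$
By independence, the cross terms vanish in the expansion of $\mathbb Er_j^2(\Pi t)_j^2$. Therefore
$$\mathbb E\sum_jr_j^2(\Pi t)_j^2\le(2n+3)\sum_{j,l}\Pi_{jl}^2=(2n+3)\operatorname{tr}\Pi.$$

By Cauchy–Schwarz, $\langle r-\hat r,\Pi t\rangle$ is integrable. The vector $\hat r$ is constant on each translate of $\ker M$. Integration by parts on these translates gives $\mathbb E\langle r-\hat r,\Pi t\rangle=\operatorname{tr}\Pi$. Using Cauchy–Schwarz again,
$$V\ge\frac{\operatorname{tr}\Pi}{2n+3}\ge\frac{m-n}{2n+3}.$$
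Remove the conditioning, multiply by $\beta_{(m)}^2-\beta_{(m+1)}^2$, and sum over $m$, with $\beta_{(s+1)}=0$. By (8), this gives the first claim.

*The bound in probability.* Let $f$ be the $\chi_n$ density, with mode $\mu=\sqrt{n-1}$. We have $(\log f)''\ge-2$ on $[\mu,\infty)$, so $f(\mu)\le2/\sqrt\pi$. We also have $(\log f)''\le-1$ on $(0,\infty)$. Thus $f$ is at most $2\sqrt2$ times the $N(\mu,1)$ density.

Under the product Gaussian law, $\Pi r$ is independent of $Mr$. Anderson's inequality and Chernoff's bound give, for $m\ge2n$ and a small absolute $\delta>0$,
$$\mathbb P(\|r-\hat r\|_2^2\le\delta m)\le(2\sqrt2)^m\,\mathbb P(\chi^2_{m-n}\le\delta m)\le\big\{2\sqrt2\,e\,(\delta/2)^{1/4}\big\}^m\le e^{-m}.$$
Also $\max_{j\in J}r_j\le2\sqrt n$ except with probability $me^{-n/2}$. Now use (8). ∎

### A.8 Proof of Theorem 3

Let $\theta$ be a fit for $Z$. By linear programming duality, $Z^\top\nu\in\partial P(\theta)$ for some $\nu\in\mathbb R^n$. Summing over an interval $I=[l,r]$ gives
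$$\langle\nu,Z\mathbf 1_I\rangle=\lambda_1\omega(I)+\lambda_2(\gamma_l-\gamma_{r+1}). \tag{9}$$
Here $\omega_j$ and $\gamma_j$ are subgradients of $|\cdot|$ at $\theta_j$ and at $\theta_j-\theta_{j-1}$, and $\gamma_1=\gamma_{p+1}=0$. Since $\langle\nu,Z\theta\rangle=P(\theta)$, we have $\nu\ne0$ unless $\theta$ is constant.

*Step 1: uniformly over fits, only $o_P(s)$ nonzero blocks of $\theta$ meet $S$.* This is a general position argument in the spirit of [2, 17], made uniform in the tuning. We may assume that $\nu\neq0$. By (9), each nonzero block $I$ of $\theta$ gives an equation
$$\langle\nu,Z\mathbf 1_I\rangle=\pm\lambda_1|I|+\lambda_2\delta_I,\qquad\delta_I\in\{-2,\dots,2\}. \tag{10}$$

Call $\nu$ *diffuse* if $\langle\nu,Z_1\rangle$ has no atoms. Fix $n+2$ disjoint intervals, with their signs and values $\delta_I$. Let $W_t\subseteq\mathbb R^{n+2}$ be the space of triples $(\nu,\lambda_1,\lambda_2)$ solving the first $t$ equations. Suppose that $W_t$ contains a point with diffuse $\nu$. By independence of the columns, that point almost surely violates the next equation, so $\dim W_{t+1}<\dim W_t$.

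If $W_{n+2}$ contained such a point, then so would every $W_t$, and we would get $W_{n+2}=\{0\}$, a contradiction. There are finitely many systems (10). Hence, almost surely, every fit with diffuse $\nu$ has at most $n+1$ nonzero blocks.

In case (i), every $\nu\ne0$ is diffuse, because $X_1$ has a density and $n\ge2$. In case (ii), the set $\{x:\langle\nu,x\rangle=t\|x\|_\infty\}$ is covered by the sets $\{\langle\nu,x\rangle=\pm tx_i\}$. So $\nu$ is diffuse if it has at least two nonzero coordinates.

It remains to treat, in case (ii), a vector $\nu$ with a single nonzero coordinate $\nu_i$. Condition on the rows $i(j)$ at which the columns attain their maximal moduli. The columns remain independent, and $Z_{ij}$ has no atoms when $i(j)\ne i$. The same argument in the three unknowns $(\nu_i,\lambda_1,\lambda_2)$ shows that at most two nonzero blocks contain such a $j$.

Thus at most $2+N_i$ nonzero blocks meet $S$, where $N_i=|\{j\in S:i(j)=i\}|$. Since $\mathbb E\sum_iN_i^2\le s+s^2/n$, we have $\max_iN_i=o_P(s)$. This completes Step 1.

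*Step 2: the error on constant pieces.* Fix $\ell\ge2$. Cut each nonzero block of $\beta^*$ into intervals $J$ of length $\ell$, discarding at most $k\ell$ coordinates in total. Let $\beta_J$ be the value of $\beta^*$ on $J$. By Step 1, each fit is constant on all but $o_P(s)$ of these intervals.

Put $T_j=1/f_j$. If $\theta$ is constant on $J$, then its squared error on $J$ is at least $\beta_J^2Y_J$, where
$$Y_J=\min_{t\in\mathbb R}\sum_{j\in J}(tT_j-1)^2=\ell-\frac{(\sum_JT_j)^2}{\sum_JT_j^2}=\frac{\ell\sum_J(T_j-\bar T_J)^2}{\sum_JT_j^2}.$$
The $Y_J$ are i.i.d. Let $r_n=n$ in case (i) and $r_n=1$ in case (ii). We show that $r_nY_J$ converges in law to a variable $Y^{(\ell)}$, and that $\mathbb EY^{(\ell)}/\ell$ tends to the claimed constant as $\ell\to\infty$.

In case (i), the central limit theorem and the delta method give $\sqrt n(T_j-1)\Rightarrow N(0,(\mu_4-1)/4)$. Hence $Y^{(\ell)}=\frac{\mu_4-1}4\chi^2_{\ell-1}$.

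In case (ii), $(c_\alpha n)^{1/\alpha}T_j\Rightarrow E_j^{1/\alpha}$ with independent standard exponential variables $E_j$. Hence
$$Y^{(\ell)}=\ell-\Big(\sum_{j\le \ell}E_j^{1/\alpha}\Big)^2\Big/\sum_{j\le\ell}E_j^{2/\alpha},$$
and the law of large numbers and bounded convergence give the constant.

For fixed $M>0$, we now have
$$r_n\|\beta^*\|_2^2\,\mathrm{Err}\ge\sum_J\beta_J^2\min(r_nY_J,M)-M\|\beta^*\|_\infty^2\,o_P(s).$$
The last term is $o_P(\|\beta^*\|_2^2)$. The sum has variance at most $M^2s\|\beta^*\|_\infty^4=o(\|\beta^*\|_2^4)$, and its mean is
$$\|\beta^*\|_2^2\,\big\{\ell^{-1}\mathbb E\min(Y^{(\ell)},M)+o(1)\big\}.$$
Apply Chebyshev's inequality, and then let $M\to\infty$ and $\ell\to\infty$. ∎

### A.9 Proof of Theorem 4

*The conditions.* In case (i), fix $q\in(2,\min\{\alpha,4\})$. The Marcinkiewicz–Zygmund inequality gives $\|x^\top u\|_{L^q}\le C\|u\|_2$, while $\mathbb E(x^\top u)^2=\|u\|_2^2$.

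In case (ii), let $\chi_W$ indicate that the common sign is used in window $W$. Given these indicators, $x^\top u$ is a Rademacher sum with variance $V\le\sum_W(1+s\chi_W)\|u_W\|_2^2$. Thus $\|V\|_{L^2}\le2\|u\|_2^2$ and $\mathbb E(x^\top u)^4\le12\|u\|_2^4$. Also $\mathbb EV\ge(1-s^{-2})\|u\|_2^2$.

In both cases Condition 3.1 follows, and the Paley–Zygmund inequality gives Condition 3.2.

*All dual vectors are small.* Put $(m,M)=(1,p^{1/\alpha})$ in case (i) and $(m,M)=(s,s)$ in case (ii). Then $m\le s$ and $n\sqrt s=o(M)$. For each row $i$, let $I_i$ be the first interval of length $m$ that maximizes $M_i=|x_i^\top\mathbf 1_{I_i}|$.

In case (i), $\mathbb P(M_i\le t)\le\exp(-cpt^{-\alpha})$ for all $t$ at least some constant $t_0>0$. In case (ii), take $t_0=s$, so that $\mathbb P(M_i<t_0)\le(1-s^{-2})^{s^3}\le e^{-s}$. In both cases $\min_iM_i\ge t_0$ with probability tending to one, and
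$$\mathbb E[M_i^{-2};\,M_i\ge t_0]\le CM^{-2}.$$

Put $N_i^2=\sum_{l\ne i}(x_l^\top\mathbf 1_{I_i})^2$. Since $I_i$ depends only on $x_i$, we have $\mathbb E[N_i^2\mid x_i]\le Cnm$. Therefore
$$\sum_iM_i^{-2}=O_P(n/M^2),\qquad\sum_iN_i^2M_i^{-2}=O_P(n^2m/M^2)=o_P(1).$$

Let $\nu$ be a dual vector of any fit for $X$. Applying (9) to $I_i$ gives
$$M_i|\nu_i|\le\lambda_1m+2\lambda_2+N_i\|\nu\|_2 .$$
Divide by $M_i$ and take Euclidean norms. This gives $\|\nu\|_2\le(\lambda_1s+\lambda_2)\,O_P(\sqrt n/M)$.

Let $S^+$ be the set of indices within distance $s$ of $S$. For large $p$, it is a proper subinterval of $[p]$. By Lemma 3.1, $\max_{I\subseteq S^+}\|X\mathbf 1_I\|_2=O_P(\sqrt{ns})$. Hence
$$\max_{I\subseteq S^+}|\langle\nu,X\mathbf 1_I\rangle|\le(\lambda_1s+\lambda_2)\,o_P(1), \tag{11}$$
where the $o_P(1)$ term depends only on $X$.

*An accurate fit needs a large dual vector.* Suppose that $\|\theta-\mathbf 1_S\|_2^2<s/4$. Fewer than $s/4$ indices of $S$ have $\theta_j\le0$. So $\omega(S)\ge s/2$, and (9) gives
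$$\langle\nu,X\mathbf 1_S\rangle\ge\lambda_1s/2-2\lambda_2.$$

Moreover, the set $\{j:\theta_j>1/2\}$ meets $S$ and has fewer than $s$ points outside $S$. One of its maximal intervals $I$ therefore lies in $S^+$. Since $I\ne[p]$, equation (9) gives $\langle\nu,X\mathbf 1_I\rangle\ge\lambda_2$. Consequently
$$2\langle\nu,X\mathbf 1_S\rangle+5\langle\nu,X\mathbf 1_I\rangle\ge\lambda_1s+\lambda_2.$$
This contradicts (11) once the $o_P(1)$ term is below $1/7$. ∎

## References

[1] X. Xin, B. Xie, Y. Xiao. Robust fused lasso penalized Huber regression with nonasymptotic property and implementation studies. arXiv:2209.13281 (2022).

[2] R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, K. Knight. Sparsity and smoothness via the fused lasso. *J. R. Stat. Soc. B* 67 (2005).

[3] Q. Sun, W.-X. Zhou, J. Fan. Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115 (2020).

[4] A. Dalalyan, M. Hebiri, J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23 (2017).

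[5] F. Ortelli, S. van de Geer. On the total variation regularized estimator over a class of tree graphs. *Electron. J. Stat.* 12 (2018).

[6] A. Guntuboyina, D. Lieu, S. Chatterjee, B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48 (2020).

[7] J.-F. Cai, W. Xu. Guarantees of total variation minimization for signal recovery. *Inf. Inference* 4 (2015).

[8] M. Genzel, M. März, R. Seidel. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952.

[9] F. Wang, O. H. Madrid Padilla, Y. Yu, A. Rinaldo. Denoising and change point localisation in piecewise-constant high-dimensional regression coefficients. *AISTATS* (2022).

[10] G. Lecué, S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19 (2017).

[11] S. Mendelson. Column normalization of a random measurement matrix. arXiv:1702.06278.

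[12] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

[13] A. Belloni, D. Chen, V. Chernozhukov, C. Hansen. Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80 (2012).

[14] S. Sardy. On the practice of rescaling covariates. *Int. Stat. Rev.* 76 (2008).

[15] N. Simon, R. Tibshirani. Standardization and the group lasso penalty. *Statist. Sinica* 22 (2012).

[16] J. Larsson, J. Wallin. The choice of normalization influences shrinkage in regularized regression (2025).

[17] A. Ali, R. J. Tibshirani. The generalized lasso problem and uniqueness. *Electron. J. Stat.* 13 (2019).

[18] H. Bondell, B. Reich. Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics* 65 (2009).

[19] M. Alaya, S. Gaïffas, A. Guilloux. Learning the intensity of time events with change-points. *IEEE Trans. Inform. Theory* 61 (2015).

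[20] A. Pensia, V. Jog, P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.

[21] F. Móricz. Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* 35 (1976).

[22] F. Bach. Shaping level sets with submodular functions. *NIPS* (2011).

[23] S. Mendelson. Learning without concentration. *J. ACM* 62 (2015).

[24] G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57 (2011).

[25] M. Fazel, T. K. Pong, D. Sun, P. Tseng. Hankel matrix rank minimization with applications to system identification and realization. *SIAM J. Matrix Anal. Appl.* 34 (2013).

[26] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995).
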